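# THE DOUGLAS-RACHFORD ALGORITHM WITH RELATIVE ERRORS: THE ADMISSIBLE TOLERANCES UP TO A CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann iteration of the Douglas-Rachford algorithm in Hilbert spaces with relative error tolerances $\eta_n$, where $\limsup\eta_n<1$. The relaxation parameters are nonnegative, are bounded above by a number less than $2$, and have a divergent sum. To each tolerance sequence we attach a number $\kappa(\eta)\in[0,\infty]$, defined by a factorization condition of Muckenhoupt type. If $\kappa(\eta)$ is below a positive threshold, which depends only on $\limsup\eta_n$ and the relaxation bound, then the algorithm converges weakly for every consistent inclusion with two maximally monotone operators. If $\kappa(\eta)>72$, then it can be unbounded for two subspaces of an infinite-dimensional space. Hence, for $\eta_n\to0$, convergence is guaranteed under all relative errors of order $O(\eta_n)$ if and only if $\kappa(\eta)=0$. The sufficient condition is strictly weaker than square summability and covers tolerances that do not tend to zero.

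**Keywords.** Douglas-Rachford algorithm; Mann iteration; Relative error; Two-weight inequality; Weak convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $A,B:H\to2^H$ be maximally monotone. We consider the inclusion problem

$$0\in(A+B)x, \tag{1.1}$$

which we assume to be consistent. The Douglas-Rachford algorithm (DRA) originates in [6] and was adapted to (1.1) by Lions and Mercier [13]. For a fixed $\gamma>0$, it iterates the operator

$$T=J_{\gamma A}(2J_{\gamma B}-I)+I-J_{\gamma B},\qquad J_{\gamma A}=(I+\gamma A)^{-1}.$$

Since resolvents are seldom evaluated exactly, one needs to know which errors the algorithm tolerates.

In 1976, Rockafellar [17] introduced absolute and relative error criteria with summable tolerances for the proximal point algorithm. Summable absolute errors in DRA were treated by Eckstein and Bertsekas [7] in 1992 and by Combettes [4] in 2004. In 2011, Svaiter [19] proved the weak convergence of the shadow sequence.

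In 1999, Solodov and Svaiter [18] allowed a constant relative tolerance by adding a corrective step to the proximal point algorithm; see [1, 20] for versions of DRA in this spirit. In 2001, Han and He [8] showed that square summable relative tolerances suffice for the proximal point algorithm without a correction. Tian and Wang [21] later used this condition for the anchored method. Among recent works, [11] uses summable tolerances for an uncorrected method, while [10] obtains approximate solutions under bounded absolute errors by regularization.

In 2022, Wang and Wang [22] considered the Mann iteration

$$\begin{cases} y_n=J_{\gamma B}(x_n+e_n),\\ z_n=J_{\gamma A}(2y_n-x_n-e_n),\\ x_{n+1}=x_n+\alpha_n(z_n-y_n+e_n),\end{cases} \tag{1.2}$$

under the criterion

$$\|e_n\|\le\eta_n\|T(x_n+e_n)-x_n\|. \tag{1.3}$$

They proved weak convergence for $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\sum\eta_n<\infty$. To our knowledge, square summability is the weakest published condition for uncorrected schemes of this kind with general monotone operators.

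In this paper, we determine, up to a constant factor, all tolerance sequences with $\limsup\eta_n<1$ that guarantee convergence. We assume throughout that $\eta_n\ge0$ and that, for some $\beta\in(0,1]$,

$$0\le\alpha_n\le2-\beta,\qquad t_n:=\sum_{i<n}\alpha_i\to\infty. \tag{1.4}$$

Define

$$\kappa(\eta)=\inf_{p,q}\ \limsup_{j\to\infty}\ \sup_{m,n:\ j<m\le n}\frac{(p_j+\dots+p_{m-1})(q_m+\dots+q_n)}{1+t_n-t_j}, \tag{1.5}$$

where the infimum runs over all nonnegative sequences with

$$\alpha_n^2\eta_n^2\le p_nq_n,\qquad \sum_np_n<\infty. \tag{1.6}$$

This number ignores finitely many terms of $\eta$, and $\kappa(\lambda\eta)=\lambda^2\kappa(\eta)$ for $\lambda>0$.

Let $\bar\eta=\limsup\eta_n<1$. In Section 3, we prove weak convergence when $\kappa(\eta)<c_\beta(1-\bar\eta)^2$, where $c_\beta>0$ depends only on $\beta$. In Section 4, we construct unbounded iterates in infinite dimensions when $\kappa(\eta)>72$. We do not decide the range between these two thresholds. Neither result requires any regularity of $\{\eta_n\}$.

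Square summability corresponds to the single choice $q_n=\alpha_n$. In Section 5, other choices give explicit results beyond it. For example, when $\alpha_n\equiv1$, any fixed tolerance in $(0,1)$ may be used at the steps $n=k^3$, the other steps being exact. In contrast, no positive tolerance at the steps $n=k^2$ guarantees convergence.

## 2. Preliminaries

We write

$$G=I-T,\qquad T_n=I-\alpha_nG,\qquad \varphi(x)=\|Gx\|^2.$$

Then (1.2) takes the form

$$x_{n+1}=T_nx_n+a_n \tag{2.1}$$

with $a_n=\alpha_n(T(x_n+e_n)-Tx_n)$.

**Lemma 2.1** ([2, 7]). *The operators $T$ and $G$ are firmly nonexpansive. In particular, $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$. Moreover, $\operatorname{zer}(A+B)=J_{\gamma B}(\operatorname{Fix}T)$.*

**Lemma 2.2** ([2]; see [22, Lemma 2.5]). *Let $v_n\in\gamma By_n$ and $w_n\in\gamma Az_n$. If $y_n\rightharpoonup y$, $v_n\rightharpoonup v$, $y_n-z_n\to0$ and $v_n+w_n\to0$, then $v\in\gamma By$ and $-v\in\gamma Ay$.*

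**Lemma 2.3** (Weighted Hardy inequality [15, 16]). *Let $p_i,q_i>0$ on a finite interval of integers. If $(\sum_{i<m}p_i)(\sum_{l\ge m}q_l)\le M$ for all $m$, then, for all $b_i\ge0$,*

$$\sum_lq_l\Big(\sum_{i<l}b_i\Big)^2\le4M\sum_i\frac{b_i^2}{p_i}.$$

**Lemma 2.4.** *For all $x,y,f\in H$,*

(i) $\|T_nx-T_ny\|^2\le\|x-y\|^2-\beta\alpha_n\langle Gx-Gy,x-y\rangle$;

(ii) $\varphi(T_nx+\alpha_nf)\le\varphi(x)+\alpha_n\|f\|^2/\beta$;

(iii) $\beta\|GT_nx-Gx\|^2\le\alpha_n(\varphi(x)-\varphi(T_nx))$.

*Proof.* Part (i) follows by expanding the square and using Lemma 2.1. For the rest, we may assume $\alpha_n>0$. Put $x^+=T_nx+\alpha_nf$ and $w=(Gx^+-Gx)/\alpha_n$. Lemma 2.1 gives $\|w\|^2\le\langle w,f-Gx\rangle$. Hence

$$\varphi(x^+)-\varphi(x)=2\alpha_n\langle w,Gx\rangle+\alpha_n^2\|w\|^2\le\alpha_n\big(2\langle w,f\rangle-\beta\|w\|^2\big).$$

Maximizing over $w$ gives (ii), and taking $f=0$ gives (iii). □

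**Lemma 2.5** (cf. [4]). *If (2.1) holds and $\sum\|a_n\|<\infty$, then $Gx_n\to0$ and $\{x_n\}$ converges weakly to a point of $\operatorname{Fix}T$.*

*Proof.* Let $z\in\operatorname{Fix}T$. At step $n$, both $\|x_n-z\|$ and $\|Gx_n\|$ increase by at most $\|a_n\|$, so both converge. By Lemma 2.4 (i),

$$\beta\alpha_n\varphi(x_n)\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+O(\|a_n\|).$$

Thus $\sum\alpha_n\varphi(x_n)<\infty$, and $Gx_n\to0$. The demiclosedness principle and Opial's lemma complete the proof. □

## 3. The Weak Convergence

The main step is Lemma 3.4, which bounds a weighted sum of squared residuals by a weighted sum of squared errors. Other residual estimates for inexact Mann iterations can be found in [3, 12].

To prove it, we join the current iterate to a fixed point by an elastic string that carries masses representing the future weights $q_n$. Errors lengthen the string. The energy dissipated by the iteration pays for moving each mass to the end of the string in time.

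In this section, $K,K_0,K_1,K_2$ depend only on $\beta$, and $K$ may change from line to line. Let $r$ be the least integer with $\beta(r-1)/162\ge28$, and put $\Theta=9r$. A *run* is a composition $U=T_{b-1}\cdots T_a$ whose *duration* $t_b-t_a$ belongs to $[\Theta,\Theta+2]$.

**Lemma 3.1.** *There is $K_0\ge1$ with the following property. Let $U$ be a run, and put*

$$\Lambda(u,u')=\|u-u'\|^2-\|Uu-Uu'\|^2\ge0.$$

*Then there is a map $g:H\to H$, vanishing on $\operatorname{Fix}T$, such that, for all $u,u',f\in H$,*

(i) $\|(u-Uu)-(u'-Uu')\|^2\le K_0\Lambda(u,u')$;

(ii) $\varphi(Uu+f)\le\varphi(u)+K_0\|f\|^2$;

(iii) $\langle g(u')-g(u),u'-u\rangle\le K_0\Lambda(u,u')$;

(iv) $\varphi(Uu')\le\varphi(u)+\langle g(u),u'-u\rangle-\|g(u)\|^2+K_0\Lambda(u,u')$.

*Proof.* Let $u_a=u$, $u_{i+1}=T_iu_i$ and $v_i=Gu_i$, and define $u_i',v_i'$ likewise. Put

$$d_i=u_i'-u_i,\qquad \delta_i=v_i'-v_i,\qquad d=u'-u,\qquad \Lambda=\Lambda(u,u').$$

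Lemma 2.4 (i) and the Cauchy-Schwarz inequality give

$$\sum_{i=a}^{b-1}\alpha_i\|\delta_i\|^2\le\sum_{i=a}^{b-1}\alpha_i\langle\delta_i,d_i\rangle\le\frac\Lambda\beta,\qquad \max_{a\le i\le b}\|d_i-d\|^2\le K\Lambda. \tag{3.1}$$

This proves (i).

For (ii), set $\hat u_i=u_i+\frac{t_i-t_a}{t_b-t_a}f$. Then $\hat u_{i+1}=T_i\hat u_i+\alpha_if_i$, where $f_i=G\hat u_i-v_i+f/(t_b-t_a)$ has norm at most $2\|f\|$. Summing Lemma 2.4 (ii) over the run proves (ii).

We now construct $g$. From the beginning of the run, cut $3r$ consecutive intervals of indices, each of duration between $1$ and $3$. Group them into consecutive triples

$$I_k=I_k^-\cup I_k^0\cup I_k^+,\qquad 1\le k\le r.$$

Let $\mathbb E_k$ denote the average over $(i,j)\in I_k^-\times I_k^+$ with weights proportional to $\alpha_i\alpha_j$. Its marginal weights are at most $\alpha_i$ and $\alpha_j$. For such a pair, put

$$h=t_j-t_i\ge1,\qquad \bar v=\frac1h\sum_{i\le l<j}\alpha_lv_l.$$

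Define

$$g_k(u)=\mathbb E_k\Big[\frac2h(v_j-v_i)\Big],\qquad g=\frac1r\sum_{k=1}^rg_k.$$

Clearly $g$ vanishes on $\operatorname{Fix}T$. Moreover,

$$\langle g_k(u')-g_k(u),d\rangle\le2\sum_{l\in I_k}\alpha_l|\langle\delta_l,d\rangle|\le2\sum_{l\in I_k}\alpha_l\big(\langle\delta_l,d_l\rangle+\|\delta_l\|^2+\|d_l-d\|^2\big).$$

Thus (iii) follows from (3.1).

For (iv), let

$$\omega_k=\min_{v\in H}\sum_{l\in I_k}\alpha_l\|v_l-v\|^2.$$

Comparing $v_i$, $v_j$ and $\bar v$ with the minimizer gives

$$\mathbb E_k\|v_j-v_i\|^2\le4\omega_k,\qquad \mathbb E_k\|v_j-\bar v\|^2\le4\omega_k,\qquad \|g_k(u)\|^2\le16\omega_k. \tag{3.2}$$

Let $\Delta_k$ and $\Delta_k'$ be the decreases of $\varphi$ along the two orbits during the steps in $I_k$. By Lemma 2.4 (iii), any two of the vectors $v_l$, $l\in I_k$, have squared distance at most $9\Delta_k/\beta$. The same holds for the primed orbit, and $\omega_k\le2\omega_k'+2\Lambda/\beta$ by (3.1). Therefore

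$$\Delta_k\ge\frac{\beta}{81}\omega_k,\qquad \Delta_k'\ge\frac{\beta}{162}\omega_k-K\Lambda. \tag{3.3}$$

Since $u_j'-u_i=d_j-h\bar v$, monotonicity gives $h\langle v_j'-v_i,\bar v\rangle\le\langle v_j'-v_i,d_j\rangle$. Consequently,

$$\begin{aligned}
\|v_j'\|^2-\|v_i\|^2&\le2\langle v_j'-v_i,\bar v\rangle+\|v_j'-\bar v\|^2\\
&\le\frac2h\langle v_j-v_i,d\rangle+2\langle\delta_j,d_j\rangle+\|v_j-v_i\|^2+\|d_j-d\|^2\\
&\quad+2\|\delta_j\|^2+2\|v_j-\bar v\|^2.
\end{aligned}$$

By (3.1) and (3.2), the $\mathbb E_k$-average of the right side is at most $\langle g_k(u),d\rangle+12\omega_k+K\Lambda$. Since $\varphi$ is nonincreasing along each orbit, we also have

$$\varphi(Uu')\le\|v_j'\|^2-\sum_{l>k}\Delta_l',\qquad \|v_i\|^2\le\varphi(u)-\sum_{l<k}\Delta_l.$$

Together with (3.3), these estimates yield

$$\varphi(Uu')-\varphi(u)\le\langle g_k(u),d\rangle+12\omega_k-\frac\beta{162}\sum_{l\ne k}\omega_l+K\Lambda.$$

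Average over $k$. By the choice of $r$ and (3.2), the terms containing $\omega$ contribute at most $-\frac{16}r\sum_k\omega_k\le-\|g(u)\|^2$. This proves (iv). □

In the next two lemmas, we translate the origin so that $G0=0$. A *path to $x$* is a continuous piecewise affine map $X:[0,S]\to H$ with $X(0)=0$ and $X(S)=x$. For finitely many masses $m_k>0$ at positions $s_k\in[0,S]$, define

$$E(X,s)=\int_0^S\|\dot X\|^2+\sum_km_k\varphi(X(s_k)).$$

The positions are called *ordered* if $s_k$ is nonincreasing in $k$.

**Lemma 3.2.** *There is $\varepsilon\in(0,1]$, depending only on $\beta$, with the following property. Let $U_1,U_2$ be runs, and let $s,s'$ be ordered positions in $[0,S]$ such that*

$$s_k\le s_k',\qquad \sum_km_k(s_k'-s_k)\le\varepsilon.$$

*For every path $X$ to $x$, there is a path $Z$ to $U_2U_1x$, defined on the same interval, with $E(Z,s')\le E(X,s)$.*

*Proof.* Fix a finite grid containing $0$, $S$, the breakpoints of $X$, and all $s_k,s_k'$. All paths below are affine between grid points. Applying a map to a path means applying it at the grid points and interpolating.

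*Step 1: smoothing.* Put $\bar X=U_1X$. Among the paths with the same endpoints as $\bar X$, let $Y$ minimize the strongly convex quadratic functional

$$\int\|\dot Y\|^2+K_0\sum_km_k\|Y(s_k)-\bar X(s_k)\|^2.$$

Put $f_k=Y(s_k)-\bar X(s_k)$ and $F=\sum_km_k\|f_k\|^2$. The optimality condition says that, at each interior grid point $\xi$,

$$\dot Y(\xi+)-\dot Y(\xi-)=K_0\sum_{k:\,s_k=\xi}m_kf_k. \tag{3.4}$$

Testing this condition with $Y-\bar X$, we obtain

$$\int\|\dot Y\|^2-\int\|\dot{\bar X}\|^2\le2\int\langle\dot Y,\dot Y-\dot{\bar X}\rangle=-2K_0F.$$

Since $U_1$ is nonexpansive, Lemma 3.1 (ii) gives

$$E(Y,s)\le E(X,s)-K_0F. \tag{3.5}$$

*Step 2: two consequences of (3.4).* Let $g$ and $\Lambda$ be associated with $U_2$. Put $Z=U_2Y$, $W=g(Y)$, and

$$\mathcal D=\int\big(\|\dot Y\|^2-\|\dot Z\|^2\big),\qquad \Gamma=\sum_km_k\|W(s_k)\|^2.$$

A grid cell $[\xi,\xi']$ contributes the nonnegative amount $\Lambda(Y(\xi),Y(\xi'))/(\xi'-\xi)$ to $\mathcal D$.

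The function $\langle W,\dot Y\rangle$ starts from $0$. It is affine on each cell, where, by Lemma 3.1 (iii), it increases by at most $K_0$ times that contribution. Its jumps are determined by (3.4). Hence, for both one-sided values at every point,

$$\langle W,\dot Y\rangle\le K_0\big(\mathcal D+\sqrt{\Gamma F}\big). \tag{3.6}$$

Suppose that $h_k:=s_k'-s_k>0$, and put $\zeta_k=\dot Y(s_k+)$. By (3.4), for almost every $\xi>s_k$,

$$\|\dot Y(\xi)-\zeta_k\|^2\le K_0^2F\sum_{l:\,s_k<s_l<\xi}m_l.$$

If $s_l>s_k$, then $l<k$, and so $s_l'\ge s_k'$. Integration therefore gives

$$\int_{s_k}^{s_k'}\|\dot Y-\zeta_k\|^2\le K_0^2F\sum_{l:\,s_k<s_l<s_k'}m_l(s_k'-s_l)\le K_0^2F\varepsilon. \tag{3.7}$$

*Step 3: moving the masses.* Write

$$Y(s_k')-Y(s_k)=h_k\zeta_k+\int_{s_k}^{s_k'}(\dot Y-\zeta_k).$$

By (3.7), the integral has norm at most $K_0\sqrt{h_kF\varepsilon}$. Using (3.6), $\sum m_kh_k\le\varepsilon$ and the Cauchy-Schwarz inequality, we get

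$$\sum_km_k\langle W(s_k),Y(s_k')-Y(s_k)\rangle\le K_0\varepsilon\big(\mathcal D+2\sqrt{\Gamma F}\big). \tag{3.8}$$

Next, with all integrals taken over $[s_k,s_k']$,

$$\Big\|\int\dot Y\Big\|^2\le h_k\int\|\dot Y\|^2,\qquad \Big\|\int\dot Z\Big\|^2\ge h_k\int\|\dot Z\|^2-h_k\int\|\dot Z-\zeta_k\|^2.$$

Lemma 3.1 (i) gives $\int\|\dot Z-\dot Y\|^2\le K_0\mathcal D$. Combining these bounds with (3.7), we obtain

$$\Lambda(Y(s_k),Y(s_k'))\le h_k\big((1+2K_0)\mathcal D+2K_0^2F\varepsilon\big). \tag{3.9}$$

This also holds when $h_k=0$.

Apply Lemma 3.1 (iv) to $Y(s_k)$ and $Y(s_k')$, multiply by $m_k$, and sum. By (3.5), (3.8) and (3.9),

$$E(Z,s')\le E(X,s)-(F+\mathcal D+\Gamma)+K\varepsilon(F+\mathcal D+\Gamma).$$

It suffices to take $\varepsilon=\min\{1,1/K\}$. □

**Lemma 3.3.** *Let $\pi_k,m_k>0$, $1\le k\le L$, satisfy*

$$\Big(\sum_{k=a}^b\pi_k\Big)\Big(\sum_{k=b}^cm_k\Big)\le\frac\varepsilon8(c-a+1)\qquad(a\le b\le c). \tag{3.10}$$

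*Let $w_0=0$ and $w_k=V_k(w_{k-1}+f_k)$, where each $V_k$ is a composition of two runs. Then*

$$\sum_{k=1}^Lm_k\varphi(w_k)\le\sum_{k=1}^L\frac{\|f_k\|^2}{\pi_k}.$$

*Proof.* Put $S_0=0$ and $S_k=\pi_1+\dots+\pi_k$. We first show that

$$\sum_{k=a}^cm_k(S_k-S_{a-1})\le\varepsilon(c-a+1). \tag{3.11}$$

For $l\in\mathbb Z$, let $I_l=\{k\in[a,c]:2^l<S_k-S_{a-1}\le2^{l+1}\}$. If $I_l\ne\emptyset$, set $b=\min I_l$ and $a'=\min(I_{l-1}\cup I_l)$. Then $\sum_{k=a'}^b\pi_k>2^{l-1}$, so (3.10) gives

$$\sum_{k\in I_l}m_k(S_k-S_{a-1})\le\frac\varepsilon2\big(|I_{l-1}|+|I_l|\big).$$

Summation over $l$ proves (3.11).

We now move the masses by the earliest-deadline-first rule of scheduling theory [9]. Initially, all masses are at $0$. Moving mass $l$ a distance $h$ costs $m_lh$. At stage $k$, move mass $k$ towards $S_k$. If it arrives, move mass $k+1$ towards $S_k$, and so on, until the budget $\varepsilon$ is spent or all masses have arrived. Then remove mass $k$. This rule keeps the positions ordered.

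We claim that mass $k$ is at $S_k$ when it is removed. Suppose that this first fails at stage $c$. Let $a-1<c$ be the last stage at whose end mass $c$ was at the right endpoint; stage $0$ qualifies. At that time, the masses $a,\dots,c$ were all at $S_{a-1}$. In each of the stages $a,\dots,c$, the whole budget was spent on these masses. Hence

$$\varepsilon(c-a+1)<\sum_{k=a}^cm_k(S_k-S_{a-1}),$$

which contradicts (3.11).

Finally, start with the trivial path, whose energy is zero. At stage $k$, extend the current path to $w_{k-1}$ affinely over $[S_{k-1},S_k]$ so that it ends at $w_{k-1}+f_k$. This adds $\|f_k\|^2/\pi_k$ to the energy. Lemma 3.2 then gives a path to $w_k$, with the masses in their new positions, without increasing the energy. Removing mass $k$ lowers the energy by $m_k\varphi(w_k)$. Since the final energy is nonnegative, the assertion follows. □

**Lemma 3.4** (Two-weight inequality). *Let $\kappa>0$ and $p_n,q_n\ge0$ satisfy*

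$$\Big(\sum_{i=j}^{m-1}p_i\Big)\Big(\sum_{l=m}^nq_l\Big)\le\kappa(1+t_n-t_j)\qquad(0\le j<m\le n). \tag{3.12}$$

*Let (2.1) hold with $x_0\in\operatorname{Fix}T$ and with arbitrary $a_n\in H$ such that $a_n=0$ whenever $p_n=0$. Then, with $0/0=0$,*

$$\sum_{n=1}^Nq_n\|Gx_n\|^2\le K_1\kappa\sum_{n=0}^{N-1}\frac{\|a_n\|^2}{p_n}\qquad(N\ge1).$$

*Proof.* We may assume that $x_0=0$ and that $a_n=0$ for $n\ge N$. Only finitely many weights occur below. By increasing them slightly and doubling $\kappa$, we may assume that they are positive.

Split the indices into consecutive blocks $I_k=[n_k,n_{k+1})$, $k\ge0$, each consisting of two runs. Choose $L\ge1$ with $N<n_{L+2}$. Let $V_k$ be the composition of the $T_i$ over $I_k$, and put $w_k=V_kx_{n_k}$. Then $w_0=0$. For $1\le k\le L$, set

$$f_k=x_{n_k}-w_{k-1},\qquad \pi_k=\sum_{i\in I_{k-1}}p_i,\qquad \mu_k=\sum_{l\in I_{k+1}}q_l.$$

Nonexpansiveness gives $\|f_k\|\le\sum_{i\in I_{k-1}}\|a_i\|$, and hence

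$$\frac{\|f_k\|^2}{\pi_k}\le\sum_{i\in I_{k-1}}\frac{\|a_i\|^2}{p_i}.$$

Each block has duration at most $2\Theta+4$. Thus (3.12) implies, with $K_2=6\Theta+13$, that

$$\Big(\sum_{k=a}^b\pi_k\Big)\Big(\sum_{k=b}^c\mu_k\Big)\le K_2\kappa(c-a+1).$$

Lemma 3.3, applied with $m_k=\varepsilon\mu_k/(8K_2\kappa)$, yields

$$\sum_{k=1}^L\mu_k\varphi(w_k)\le K\kappa\sum_n\frac{\|a_n\|^2}{p_n}. \tag{3.13}$$

For $n\in I_{k+1}$, compare $x_n$ with the exact orbit starting from $x_{n_k}$. Since $\varphi$ is nonincreasing along this orbit,

$$\|Gx_n\|\le\|Gw_k\|+\sum_{n_k\le i<n}\|a_i\|.$$

The same bound, with $k=0$, holds for $n\in I_0$. Square it, multiply by $q_n$, and sum. The first term is controlled by (3.13). For the second, apply Lemma 2.3 on $I_k\cup I_{k+1}$ with $M=K_2\kappa$. Each index belongs to at most two such unions, which completes the proof. □

**Theorem 3.5.** *Let $A$ and $B$ be maximally monotone with $\operatorname{zer}(A+B)\ne\emptyset$, and assume (1.4). Put $c_\beta=1/K_1$, and suppose that*

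$$\bar\eta:=\limsup_{n\to\infty}\eta_n<1,\qquad \kappa(\eta)<c_\beta(1-\bar\eta)^2. \tag{3.14}$$

*Then, for all sequences satisfying (1.2) and (1.3), there is $x\in\operatorname{Fix}T$ such that*

(i) $x_n\rightharpoonup x$;

(ii) $y_n-z_n\to0$;

(iii) $y_n\rightharpoonup J_{\gamma B}x$, *and this point solves (1.1)*;

(iv) $z_n\rightharpoonup J_{\gamma B}x$.

*Proof.* (i) Choose $\kappa>\kappa(\eta)$ and $\hat\eta\in(\bar\eta,1)$ with $\rho:=K_1\kappa/(1-\hat\eta)^2<1$. Choose $p,q$ satisfying (1.6) for which (3.12) holds for all large $j$. By (1.3), $\|e_n\|\le\eta_n(\|Gx_n\|+\|e_n\|)$. Hence, for all large $n$,

$$\|e_n\|\le\frac{\eta_n}{1-\hat\eta}\|Gx_n\|,\qquad \|a_n\|^2\le\frac{p_nq_n}{(1-\hat\eta)^2}\varphi(x_n). \tag{3.15}$$

We claim that $\sum\|a_n\|<\infty$. This is clear if $p_n=0$ eventually. Otherwise, fix $z\in\operatorname{Fix}T$ and a large $j$ with $p_j>0$. Apply Lemma 3.4, with the indices shifted, to the sequence $z,x_{j+1},x_{j+2},\dots$, whose first error is $x_{j+1}-z$. By (3.15),

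$$\sum_{n=j+1}^Nq_n\varphi(x_n)\le K_1\kappa\frac{\|x_{j+1}-z\|^2}{p_j}+\rho\sum_{n=j+1}^{N-1}q_n\varphi(x_n).$$

Since $\rho<1$, we get $\sum q_n\varphi(x_n)<\infty$. As $\sum p_n<\infty$, the claim follows from (3.15) and the Cauchy-Schwarz inequality. Lemma 2.5 now gives (i) and $Gx_n\to0$.

(ii) By (3.15), $e_n\to0$. Therefore $y_n-z_n=G(x_n+e_n)\to0$.

(iii) The sequence $\{y_n\}$ is bounded. We have

$$x_n+e_n-y_n\in\gamma By_n,\qquad 2y_n-x_n-e_n-z_n\in\gamma Az_n,$$

and these two vectors sum to $y_n-z_n\to0$. By Lemma 2.2, every weak cluster point $y$ of $\{y_n\}$ satisfies $x-y\in\gamma By$, that is, $y=J_{\gamma B}x$. Together with Lemma 2.1, this proves (iii).

(iv) This follows from (ii) and (iii). □

**Remark 3.6.** If $\sum\alpha_n\eta_n^2<\infty$, take $p_n=\alpha_n\eta_n^2$ and $q_n=\alpha_n$. The quotient in (1.5) is then at most $2\sum_{i\ge j}p_i$, so $\kappa(\eta)=0$. Thus Theorem 3.5 contains [22, Theorem 3.2]. For $B=0$ and $\alpha_n\equiv1$, it also contains the square summability criterion of [8] with a fixed proximal parameter. Section 5 shows that both extensions are strict.

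## 4. The Necessity of the Condition

Given $\{\alpha_n\}$ satisfying (1.4), call $\eta$ *admissible* if conclusions (i)–(iv) of Theorem 3.5 hold in every Hilbert space, for every consistent problem (1.1), and for all sequences satisfying (1.2) and (1.3).

Our counterexamples are orthogonal sums of pairs of lines, a standard source of lower bounds for DRA; see [5]. The weights are produced by a separation argument, as in the lossless S-procedure [14].

Let $A=N_C$ and $B=N_D$ be normal cone operators. We use two building blocks.

* A *line* is $\mathbb R$ with $C=D=\mathbb R$. Here $T=I$.
* A *plane* is $\mathbb C\cong\mathbb R^2$ with $D=\mathbb R$ and $C=e^{\mathrm i\theta}\mathbb R$, where $0<\theta\le\pi/6$. Here $T$ is multiplication by $(1+e^{2\mathrm i\theta})/2$.

On a plane, with $\omega=\sin\theta\in(0,1/2]$,

$$|Gx|=\omega|x|,\qquad |T_nx|^2=\big(1-\alpha_n(2-\alpha_n)\omega^2\big)|x|^2,\qquad \|T^{-1}\|\le2. \tag{4.1}$$

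A *model* is a finite orthogonal sum of lines and planes. Let $\Pi$ be the projection onto the sum of its lines, and put $\sigma_n=\alpha_n\eta_n/3$. A solution of (2.1) in a model, with arbitrary vectors $a_n$, is called an *orbit*. It is *legal* if $\|a_n\|\le\sigma_n\|Gx_n\|$ for all $n$.

**Lemma 4.1.** *Suppose that there is $M$ such that $\|\Pi x_N\|^2\le M\|x_0\|^2$ for all $N$ and all legal orbits in all models. Then $\kappa(\eta)\le72$.*

*Proof.* Let $\mathcal S=\{n:\sigma_n>0\}$ and $\mathcal S_N=\mathcal S\cap[0,N)$. To each orbit with $a_n=0$ outside $\mathcal S_N$, legal or not, assign the vector

$$\Big(\|\Pi x_N\|^2-M\|x_0\|^2,\ \big(\varphi(x_n)-\|a_n\|^2/\sigma_n^2\big)_{n\in\mathcal S_N}\Big).$$

These vectors form a convex cone, since orbits can be scaled and added orthogonally. By hypothesis, the cone misses the open positive orthant. Hence there are $\mu\ge0$ and $q_n^N\ge0$, not all zero, such that every such orbit satisfies

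$$\mu\|\Pi x_N\|^2+\sum_{n\in\mathcal S_N}q_n^N\varphi(x_n)\le\mu M\|x_0\|^2+\sum_{n\in\mathcal S_N}\frac{q_n^N}{\sigma_n^2}\|a_n\|^2.$$

Apply this to a fixed nonzero exact orbit in a plane, for which $\varphi(x_n)>0$ for all $n$. It follows that $\mu>0$, so we normalize $\mu=1$. It also follows that each $q_n^N$ is bounded independently of $N$.

Along a diagonal subsequence, $q_n^N\to q_n$ for all $n\in\mathcal S$. By Fatou's lemma,

$$\Big\|\sum_n\Pi a_n\Big\|^2+\sum_{n\in\mathcal S}q_n\varphi(x_n)\le\sum_{n\in\mathcal S}\frac{q_n}{\sigma_n^2}\|a_n\|^2 \tag{4.2}$$

whenever $x_0=0$ and $\{a_n\}$ is supported on a finite subset of $\mathcal S$.

A single error on a line shows that $q_n\ge\sigma_n^2>0$ on $\mathcal S$. Put $p_n=\sigma_n^2/q_n$ on $\mathcal S$, and $p_n=q_n=0$ elsewhere. On a line, taking $a_n=p_n$ for $n\le N$ and $a_n=0$ afterwards gives $\sum_{n\le N}p_n\le1$. Thus $p$ is summable.

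Now fix $j<m\le n$, and put $P=\sum_{i=j}^{m-1}p_i$ and $Q=\sum_{l=m}^nq_l$. Take the plane with

$$\omega^2=\frac1{4(1+t_n-t_j)}.$$

For $j\le i<m$, let $a_i$ have modulus $p_i$ and the direction of $T_ix_i$, any direction being allowed if this vector is zero. Let all other errors vanish. By (4.1), for $m\le l\le n$,

$$|x_l|^2\ge P^2\prod_{i=j}^{n-1}\big(1-\alpha_i(2-\alpha_i)\omega^2\big)\ge P^2\big(1-2\omega^2(t_n-t_j)\big)\ge\frac{P^2}2.$$

Hence (4.2) gives $\omega^2P^2Q/2\le P$, and so $PQ\le8(1+t_n-t_j)$. Since $(9p,q)$ satisfies (1.6), we conclude that $\kappa(\eta)\le72$. □

**Theorem 4.2.** *Assume (1.4), $\limsup\eta_n<1$ and $\kappa(\eta)>72$. In every infinite-dimensional Hilbert space, there are closed subspaces $C,D$ and sequences satisfying (1.2) and (1.3), with $A=N_C$ and $B=N_D$, such that $\{x_n\}$ and $\{y_n\}$ are unbounded.*

*Proof.* After decreasing finitely many terms, we may assume $\eta_n\le1$. By Lemma 4.1 and scaling, there are legal orbits $x^{(k)}$ and indices $N_k$ with

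$$\|x_0^{(k)}\|\le2^{-k},\qquad \|\Pi x_{N_k}^{(k)}\|\ge k.$$

We may take $a_n^{(k)}=0$ for $n\ge N_k$. Legality implies $\|x_n^{(k)}\|\le2^{n-k}$. Therefore $x_n=\bigoplus_kx_n^{(k)}$ and $a_n=\bigoplus_ka_n^{(k)}$ belong to the Hilbert sum of the models. We identify this sum with a closed subspace of the given space, and let $C,D$ be the sums of the corresponding subspaces. Then (2.1) holds, and $\|a_n\|\le\sigma_n\|Gx_n\|$.

Put $e_n=T^{-1}a_n/\alpha_n$, with $e_n=0$ if $\alpha_n=0$. By linearity, these errors generate $\{x_n\}$ through (1.2). Moreover,

$$\|e_n\|\le\tfrac23\eta_n\|Gx_n\|,\qquad \|T(x_n+e_n)-x_n\|\ge\|Gx_n\|-\|Te_n\|\ge\tfrac23\|Gx_n\|.$$

Thus (1.3) holds. Finally, the lines are contained in $D$ and $e_{N_k}^{(k)}=0$. Hence both $\|x_{N_k}\|$ and $\|y_{N_k}\|$ are at least $k$. □

Since $\kappa(\lambda\eta)=\lambda^2\kappa(\eta)$, Theorems 3.5 and 4.2 give the following characterization.

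**Corollary 4.3.** *Assume (1.4) and $\eta_n\to0$, and let $\lambda>0$. Then $\lambda\eta$ is admissible if $\lambda^2\kappa(\eta)<c_\beta$, and it is not admissible if $\lambda^2\kappa(\eta)>72$. In particular,*

(i) *every positive multiple of $\eta$ is admissible if and only if $\kappa(\eta)=0$;*

(ii) *some positive multiple of $\eta$ is admissible if and only if $\kappa(\eta)<\infty$.*

**Remark 4.4.** The counterexamples are feasibility problems. Hence Corollary 4.3 remains true if admissibility is required only for finding a point in the nonempty intersection of two closed convex sets, the setting of [22, Theorem 5.2]. Up to a constant factor in the tolerances, two subspaces are already the worst case among all consistent problems (1.1).

## 5. Applications

We evaluate the criterion for three kinds of error schedules, beginning with a necessary condition.

**Lemma 5.1.** *Let $W_k=\{n:2^k\le t_n<2^{k+1}\}$. If $\kappa(\eta)<\infty$, then*

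$$\sum_{k\ge0}2^{-k}\Big(\sum_{n\in W_k}\alpha_n\eta_n\Big)^2<\infty.$$

*Proof.* Choose $p,q$ for which the upper limit in (1.5) is finite. The assertion is clear if $p_n=0$ eventually. Otherwise, fix a large $j$ with $p_j>0$ and take $m=j+1$. This gives

$$\sum_{l\le n}q_l=O(1+t_n). \tag{5.1}$$

By the Cauchy-Schwarz inequality, the $k$th term of the series is $O(\sum_{n\in W_k}p_n)$. □

**Theorem 5.2.** *Assume (1.4), and let $\eta$ be nonincreasing with $\lim\eta_n<1$. Then $\eta$ is admissible if and only if $\sum\alpha_n\eta_n^2<\infty$.*

*Proof.* Sufficiency follows from Remark 3.6. Conversely, admissibility implies $\kappa(\eta)<\infty$ by Theorem 4.2. For $k\ge2$, let $b_k$ be the first value of $\eta$ on $W_{k+1}$. Then

$$\sum_{n\in W_k}\alpha_n\eta_n\ge(2^k-2)b_k,\qquad \sum_{n\in W_{k+1}}\alpha_n\eta_n^2\le(2^{k+1}+2)b_k^2.$$

The conclusion follows from Lemma 5.1. □

Without monotonicity, much larger errors are possible.

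**Theorem 5.3.** *Let $\alpha_n\equiv1$, let $0=\nu_0<\nu_1<\cdots$ be integers, and let $\tau\in(0,1)$. Put $\eta_{\nu_k}=\tau$ for $k\ge1$, and $\eta_n=0$ otherwise. If*

$$\sum_{k\ge1}\frac1{\nu_k-\nu_{k-1}}<\infty, \tag{5.2}$$

*then $\eta$ is admissible. If the gaps $\nu_k-\nu_{k-1}$ are nondecreasing, then (5.2) is also necessary.*

*Proof.* Take $q_{\nu_k}=\nu_k-\nu_{k-1}$ and $p_{\nu_k}=1/q_{\nu_k}$, with all other weights zero. If $\sum_{i=j}^{m-1}p_i>0$, then some $\nu_k$ lies in $[j,m)$, and telescoping gives $\sum_{l=m}^nq_l\le n-j$. The quotient in (1.5) is therefore at most $\sum_{i\ge j}p_i$. Thus (5.2) implies $\kappa(\eta)=0$, and Theorem 3.5 applies.

Conversely, suppose that $\eta$ is admissible and the gaps are nondecreasing. Let $N_k$ be the number of $\nu_i$ in $W_k$, and put $b_k=2^{-k/2}N_k$. Theorem 4.2 and Lemma 5.1 give $\sum b_k^2<\infty$. Since $\nu_i\le i(\nu_i-\nu_{i-1})$,

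$$\sum_i\frac1{\nu_i-\nu_{i-1}}\le\sum_i\frac i{\nu_i}\le\sum_k2^{-k}N_k\sum_{l\le k}N_l=\sum_{l\le k}2^{-(k-l)/2}b_kb_l<\infty.$$

This proves (5.2). □

The last result concerns bursts of consecutive inexact steps.

**Theorem 5.4.** *Let $\alpha_n\equiv1$. For all large $k$, let $\eta_n=\tau_k$ on $2^k\le n<2^k+L_k$, where $L_k$ is an integer, $1\le L_k\le2^{k/4}$ and $\sup\tau_k<1$. Let $\eta_n=0$ elsewhere. Then*

$$\kappa(\eta)\le12\limsup_{k\to\infty}\frac{L_k\tau_k^2}{k}.$$

*Moreover,*

(i) *if $L_k\tau_k^2=o(k)$, then $\eta$ is admissible;*

(ii) *if $L_k=k^3$ and $\tau_k=1/k$, then $1/4\le\kappa(\eta)\le12$.*

*Proof.* Put $\lambda_k=k/(12L_k)$. For $n=2^k+i$ with $0\le i<L_k$, take

$$p_n=2^{-k/2}e^{\lambda_ki},\qquad q_n=\tau_k^2/p_n,$$

and let all other weights vanish. The sums of $p$ and $q$ over the $k$th burst are at most $2^{-k/8}$ and $2^{3k/4}$, respectively. In particular, (1.6) holds.

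If $[j,n]$ meets at least two bursts, the last being the $k$th, then $n-j\ge2^{k-2}$ for large $j$. The quotient in (1.5) is then $O(2^{-k/4})$.

If $[j,n]$ meets only the $k$th burst and the numerator is nonzero, then $m$ belongs to that burst. In this case,

$$\sum_{i=j}^{m-1}p_i\le\frac{p_m}{\lambda_k},\qquad \sum_{l=m}^nq_l\le(n-j)q_m,$$

so the quotient is at most $\tau_k^2/\lambda_k$. This proves the upper bound, and (i) follows from Theorem 3.5.

For (ii), suppose that some $p,q$ satisfy (1.6), and also (3.12) for all large $j$, with $0<\kappa<1/4$. Divide the $k$th burst into $k$ intervals of length $k^2$. Let $P_i,Q_i$ be the sums of $p,q$ over the $i$th interval. Then

$$P_iQ_i\ge k^2,\qquad P_iQ_{i+1}\le2\kappa k^2,$$

and so $P_{i+1}\ge P_i/(2\kappa)$. By (5.1), $P_1\ge c\,2^{-k}$ with $c>0$ independent of $k$. Hence $P_k\ge c\,2^{-k}(2\kappa)^{1-k}\to\infty$, which contradicts $\sum p_n<\infty$. □

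**Remark 5.5.** Theorems 5.3 and 5.4 (i) give admissible sequences that belong to no $\ell^s$ with $s<\infty$. In Theorem 5.4 (ii), small multiples of $\eta$ are admissible and large multiples are not, by Corollary 4.3. Thus, even among sequences tending to zero, admissibility cannot be characterized by a condition that is invariant under multiplication by positive constants, such as membership in a linear sequence space.
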